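# Statistical learning with a different sparse network for each error level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a deep neural network estimator whose $L_1$-risk and misclassification excess risk satisfy an oracle inequality in which a different network is chosen for each error level. For logits that are $s$-smooth on pieces with $\beta$-smooth boundaries, we show that the minimax excess risk is of order $n^{-s/(2s+d)}+n^{-\beta/(\beta+d-1)}$, and that the estimator attains it adaptively up to log-factors. This disproves a conjecture of Abramovich (2023). Minimizing the training error over sparse networks can miss this rate by a power of $n$, even at the best sparsity level.

## 1 Introduction

Much of the statistical theory of deep neural networks (DNNs) follows one scheme: find a sparse network close to the unknown function, and balance its error against its size. For the quadratic risk this gives nearly-minimax rates over many classes (Suzuki, 2019; Schmidt-Hieber, 2020; Imaizumi and Fukumizu, 2022), and penalization makes them adaptive (Ohn and Kim, 2022). We show that in classification the scheme can lose a power of the sample size, and how to avoid the loss.

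Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in[0,1]^d$ has law $P_X$, and let $f^*(x)=\mathbb E(Y|X=x)$. In classification, $R(\eta)=P(Y\ne\eta(X))$ is the risk of a classifier $\eta$, $\eta^*$ is the Bayes classifier, and $\mathcal E(\widehat\eta,\eta^*)=\mathbb ER(\widehat\eta)-R(\eta^*)$ is the excess risk. A DNN with $L$ hidden layers is a function
$$g_\Theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_0x)),\qquad \sigma(z)=z_+,$$
where the $W_l$ are affine maps. Their coefficients, including the biases, are the weights $\Theta$.

Abramovich (2023) studies $l_1$-regularized DNNs for functions that have sparse approximations in $L_2$. His classification rates are the square roots of the regression rates. They are nearly-minimax for Hölder, Sobolev and Besov classes (Yang, 1999). He conjectures that the same holds for analytic, composition structured and piecewise smooth functions.

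The $L_2$-distance, however, does not distinguish a small error on a large set from a large error on a small set. Removing an error of the second kind may take many weights, but these weights act on few observations and should be cheap. This suggests a question. *Can a procedure that knows nothing about the function class compete with a different network at each error level?*

It can. We construct an estimator whose $L_1(P_X)$-risk, for every $P_X$, is at most a constant times
$$\int_0^1\min\left(1,\ \inf_\Theta\left\{P_X(|g_\Theta-f^*|>h)+\frac{\Delta(\Theta)}{nh^2}\right\}\right)dh, \tag{1}$$
where $\Delta(\Theta)$ is the number of nonzero weights times the depth and a log-factor. Moving the infimum outside the integral gives a bound of the familiar form $\inf_\Theta\{\|g_\Theta-f^*\|_{L_1(P_X)}+\sqrt{\Delta(\Theta)/n}\}$, which can be larger by a power of $n$.

For piecewise smooth functions, the new inequality determines the minimax rates of classification, with or without a margin condition, and of regression in $L_q$, $1\le q\le2$. The conjecture fails for this class exactly when $\beta<2s(d-1)/d$. For rough enough boundaries, the excess risk has the order of the quadratic risk itself rather than of its square root.

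The construction uses several known ideas. Sign tests between candidates go back to Yatracos (1985); see also Devroye and Lugosi (2001). The min-max criterion follows Baraud *et al.* (2017) and Baraud (2021), the complexity weights follow Barron and Cover (1991), and the merging of levels is in the spirit of Lepski (1990). To our knowledge, the chaining over error levels and the resulting bound (1) are new.

For classes of smooth decision boundaries, the optimal rates are due to Mammen and Tsybakov (1999). Tsybakov and van de Geer (2005) and Scott and Nowak (2006) obtained adaptive results using multiscale penalties tied to wavelets and dyadic trees. For DNNs without a margin condition, the bounds of Kim *et al.* (2021) and Meyer (2022) give $n^{-\beta/(2\beta+d-1)}$. Meyer (2022) reaches nearly optimal rates under a two-sided margin condition.

Section 2 defines the estimator. Sections 3 and 4 treat regression and classification, and Section 5 discusses what remains open. The proofs are collected in the Appendix.

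## 2 Multilevel DNN learning

To cover multiclass problems we let $Y\in\mathbb R^K$ and write $|\cdot|$ for the maximum norm. Let $\Pi_c$ truncate each coordinate to $[-c,c]$, and let $P_n$ be the empirical measure. For $z\ne0$ put $\operatorname{sgn}z=\operatorname{sign}(z_k)e_k$, where $k$ is the first index with $|z_k|=|z|$. The notation $\widetilde O$ hides powers of $\ln n$. Throughout, $n\ge4$, $h_j=2^{-j}$ and $J_n=\lfloor\frac12\log_2n\rfloor$.

**Assumption 1.** We have $|f^*|\le1$, and $\xi=Y-f^*(X)$ satisfies $\mathbb E(e^{\theta\xi_k}|X)\le e^{\theta^2/2}$ for all $\theta\in\mathbb R$ and $k\le K$.

This always holds in classification. In regression it holds after rescaling, given bounds on $f^*$ and on the sub-Gaussian norm of the noise.

Let $\mathcal F$ be a countable family of candidate functions with complexities $\Delta(f)\ge1$, such that
$$\sum_{f\in\mathcal F}e^{-\Delta(f)}\le1,\qquad 0\in\mathcal F,\qquad \Delta(0)=1. \tag{2}$$
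The *profile* of $f^*$ is the nonincreasing function
$$v_n(h)=\min\left(1,\ \inf_{f\in\mathcal F}\left\{P_X(|f-f^*|>h)+\frac{\Delta(f)}{nh^2}\right\}\right),\qquad 0<h\le1.$$

Our main example is the *DNN family*. For positive integers $L,S,B$, consider all DNNs with $L$ hidden layers and at most $S$ nonzero weights, each bounded by $B$. For such a network put
$$\Delta(\Theta)=\bar C\,SL\ln(2ndKSLB).$$
The family consists of $0$ and of a $1/n$-net, in the uniform norm, of each of these sets. It satisfies (2) for a suitable absolute constant $\bar C$ (see the Appendix). Since $1/n\le h/2$ whenever $nh^2\ge1$,
$$v_n(h)\le\inf_\Theta\left\{P_X(|g_\Theta-f^*|>h/2)+\frac{\Delta(\Theta)}{nh^2}\right\}, \tag{3}$$
where the infimum is over DNNs of all architectures.

Fix $1\le J\le J_n$. A *chain* $\mathbf f=(f_1,\ldots,f_J)$ is a sequence of candidates with $\Delta(f_j)\le2n$. There are finitely many chains. The member $f_j$ is meant to be within $h_j$ of $f^*$ on most of the space. Put $f_0=F_0=0$ and merge the chain into one function $F=F_J$ by
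$$F_j=F_{j-1}+\Pi_{3h_j}(f_j-F_{j-1}).$$
The penalty charges for disagreement between consecutive members and for their complexity:
$$\operatorname{pen}(\mathbf f)=P_na+\Gamma(\mathbf f),\qquad a=\sum_{j=1}^Jh_jI\{|f_j-f_{j-1}|>3h_j\},\qquad \Gamma(\mathbf f)=\sum_{j=1}^J\frac{\Delta(f_j)}{nh_j}.$$

For two chains $\mathbf f,\mathbf f'$ let $A_j=\{x:|f_j(x)-f'_j(x)|>18h_j\}$. Set $u(x)=\operatorname{sgn}(f_j(x)-f_j'(x))$ for the smallest $j$ with $x\in A_j$, and $u(x)=0$ if there is no such $j$. The statistic
$$T(\mathbf f,\mathbf f')=\frac1n\sum_{i=1}^n\left\langle\frac{F(X_i)+F'(X_i)}2-Y_i,\ u(X_i)\right\rangle$$
is antisymmetric in the two chains. Let $\widehat{\mathbf f}$ minimize
$$\max_{\mathbf f'}\{T(\mathbf f,\mathbf f')-31\operatorname{pen}(\mathbf f')\}+31\operatorname{pen}(\mathbf f), \tag{4}$$
and denote its merged function by $\widehat f^{(J)}$.

The estimator $\widehat f^{(J_n)}$ suffices for the $L_1$-risk. To adapt to other losses and to the margin, we merge once more:
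$$G_0=0,\qquad G_J=G_{J-1}+\Pi_{25h_J}(\widehat f^{(J)}-G_{J-1}),\qquad \widehat f=\Pi_1(G_{J_n}).$$
Since $\Pi_c(z)=(z+c)_+-(z-c)_+-c$, all these estimators are themselves DNNs when $\mathcal F$ is the DNN family.

## 3 Nonparametric regression

### 3.1 Generalization error bound

Below, the expectation is over the sample and an independent $X\sim P_X$.

**Theorem 1.** *Under Assumption 1 and (2), there is an absolute constant $C$ such that the following hold.*

*(a) For $1\le J\le J_n$,*
$$\mathbb E\left(|\widehat f^{(J)}(X)-f^*(X)|-25h_J\right)_+\le C\int_{h_J/2}^1v_n(h)\,dh .$$
*In particular,*
$$\mathbb E\|\widehat f^{(J_n)}-f^*\|_{L_1(P_X)}\le C\int_0^1v_n(h)\,dh .$$

*(b) For all $0\le t\le1$,*
$$\mathbb E\left(|\widehat f(X)-f^*(X)|-200t\right)_+\le C\ln n\int_t^1v_n(h)\,dh .$$
*Consequently, for every $q\ge1$,*
$$\mathbb E\|\widehat f-f^*\|^q_{L_q(P_X)}\le C_q\ln n\int_0^1h^{q-1}v_n(h)\,dh .$$

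Part (a) and (3) give (1). Using the same candidate $f$ at all levels, we obtain
$$\int_0^1v_n(h)\,dh\le\|f-f^*\|_{L_1(P_X)}+2\sqrt{\frac{\Delta(f)}n},\qquad \int_0^1hv_n(h)\,dh\le\|f-f^*\|^2_{L_2(P_X)}+\frac{\Delta(f)\ln n}n. \tag{5}$$
Theorem 1 therefore contains the usual single-network rates, up to log-factors, whenever the approximating networks have polylogarithmic depth and polynomially bounded weights.

The gain appears when the size of the error and the size of the exceptional set have separate costs.

**Assumption 2.** For some $\tau>0$, $\rho\ge0$, $C,r>0$ and all $0<\epsilon,\delta\le1/2$, there is a DNN with
$$P_X(|g_\Theta-f^*|>\epsilon)\le\delta$$
that has at most $C(\epsilon^{-\tau}+\delta^{-\rho})\ln^r\frac1{\epsilon\delta}$ nonzero weights, depth at most $C\ln^r\frac1{\epsilon\delta}$, and weights bounded by $(\epsilon\delta)^{-C}$.

**Corollary 1.** *Let $d$ and $K$ grow at most polynomially with $n$. Under Assumptions 1 and 2, the DNN estimator $\widehat f$ satisfies, for every $1\le q\le2$,*
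$$\mathbb E\|\widehat f-f^*\|^q_{L_q(P_X)}=\widetilde O\left(n^{-\frac q{2+\tau}}+n^{-\frac1{1+\rho}}\right).$$

For $q=1$, the bound (5) gives only $n^{-1/(2+\rho)}$ in place of the second term. The oracle in (1) spends about $(nh^2)^{\rho/(1+\rho)}$ weights on the exceptional set at level $h$. It thus locates large jumps precisely and small jumps roughly.

### 3.2 Adaptive minimaxity for piecewise smooth functions

Fix $d\ge2$, $N\ge1$, $H\ge1$ and $\mu\ge2$, and let $\mathcal C^s(H)$ be the Hölder ball of smoothness $s$ and radius $H$. Following Imaizumi and Fukumizu (2022), let $\mathcal F^{PS}_{s,\beta}$ consist of the functions
$$g(x)=g_{\omega(x)}(x),\qquad \omega_l(x)=I\{x_{i_l}\ge\phi_l(x_{-i_l})\},\quad l=1,\ldots,N.$$
Here $g_\omega\in\mathcal C^s(H)$ for each $\omega\in\{0,1\}^N$, $\phi_l\in\mathcal C^\beta(H)$, and $x_{-i}$ is $x$ without its $i$-th coordinate. The jumps are not assumed to be bounded away from zero. For this class we always let $P_X$ have a density bounded by $\mu$. Assumption 2 then holds with
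$$\tau=d/s,\qquad \rho=(d-1)/\beta. \tag{6}$$

**Theorem 2.** *In regression with standard Gaussian noise, for $1\le q\le2$,*
$$\inf_{\widetilde f}\ \sup_{f^*\in\mathcal F^{PS}_{s,\beta},\,P_X}\mathbb E\|\widetilde f-f^*\|^q_{L_q(P_X)}\asymp n^{-\frac{qs}{2s+d}}+n^{-\frac\beta{\beta+d-1}}.$$
*The DNN estimator $\widehat f$, applied to $Y/H$ and scaled back, attains this rate up to log-factors for all $s,\beta,N$ and $q$.*

For $q=2$ this is the rate found by Imaizumi and Fukumizu (2022). Note that the boundary term does not depend on $q$.

## 4 Classification

### 4.1 Binary classification

Let $Y\in\{0,1\}$, so that $f^*(x)=p^*(x)=P(Y=1|X=x)$. Write $g^*=\ln\frac{p^*}{1-p^*}$ for the logit and $m=|2p^*-1|$ for the margin. We now compose the networks of the DNN family with the logistic function and keep the candidate $0$. The logistic function is 1-Lipschitz, so (3) holds with $g^*$ in place of $f^*$ on the right.

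Define $\widehat\eta=I\{\widehat f\ge1/2\}$ and $\widehat\eta^{(J)}=I\{\widehat f^{(J)}\ge1/2\}$.

**Theorem 3.** *For any distribution of $(X,Y)$ and any family satisfying (2),*
$$\mathcal E(\widehat\eta^{(J_n)},\eta^*)\le C\int_0^1v_n(h)\,dh,$$
*and, for all $0\le t\le1$,*
$$\mathcal E(\widehat\eta,\eta^*)\le C\left\{t\,P_X(0<m\le800t)+\ln n\int_t^1v_n(h)\,dh\right\}.$$
*The last bound holds without the factor $\ln n$ for $\widehat\eta^{(J)}$ and $t=h_J/2$. The constant $C$ is absolute.*

Consider the margin condition
$$P_X(0<m\le t)\le C_0t^\alpha\qquad\text{for all }t>0, \tag{7}$$
which is no restriction if $\alpha=0$ and $C_0\ge1$. Put
$$r_n=n^{-\frac{1+\alpha}{2+\alpha+\max(\tau,\alpha\rho)}}+n^{-\frac1{1+\rho}}.$$

**Corollary 2.** *Let $d$ grow at most polynomially with $n$. If $g^*$ satisfies Assumption 2 and (7) holds, then the DNN classifier satisfies $\mathcal E(\widehat\eta,\eta^*)=\widetilde O(r_n)$.*

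The classifier does not depend on $\tau$, $\rho$ or $\alpha$. The next theorem shows that its rate is optimal up to log-factors.

**Theorem 4.** *Let $\tau$ and $\rho$ be given by (6), and let $C_0$ be large enough. The minimax excess risk over distributions with $g^*\in\mathcal F^{PS}_{s,\beta}$ that satisfy (7) is of order $r_n$, unless $\rho=1$ and $\alpha\ge\tau$. In that case it lies between $cr_n$ and $Cr_n\ln n$. In particular, without a margin condition,*
$$\inf_{\widetilde\eta}\ \sup_{g^*\in\mathcal F^{PS}_{s,\beta},\,P_X}\mathcal E(\widetilde\eta,\eta^*)\asymp n^{-\frac s{2s+d}}+n^{-\frac\beta{\beta+d-1}}. \tag{8}$$

The exponents in $r_n$ appear separately for globally smooth $p^*$ (Audibert and Tsybakov, 2007) and for smooth decision boundaries (Mammen and Tsybakov, 1999). In the present class $p^*$ is discontinuous and the decision boundary need not be smooth.

The rate conjectured by Abramovich (2023, Section 4.1 and Table 2) has the boundary term $n^{-\beta/(2(\beta+d-1))}$. It exceeds (8) by a power of $n$ if and only if $\beta<2s(d-1)/d$.

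For the other two classes in the conjecture, the listed rates cannot be improved beyond log-factors. For compositions this holds under the usual condition on their dimensions. See the remark after the proof of the lower bounds.

### 4.2 Sub-optimality of empirical risk minimization

One might hope to reach (8) by minimizing the training error with a well-chosen number of weights. Let $\mathcal H_S$ be the set of classifiers $I\{g_\Theta\ge0\}$, where $\Theta$ has at most $\ln^2n$ hidden layers and at most $S$ nonzero weights, of any size.

**Theorem 5.** *Let $A=\max(9,7\beta/(d-1))$. There is a sequence of distributions, indexed by $n$, with $g^*\in\mathcal F^{PS}_{s,\beta}$ and design density at most $2$, for which the following holds with probability tending to one. For every $S\le n/\ln^An$, every minimizer $\eta$ of the training error over $\mathcal H_S$ satisfies*
$$R(\eta)-R(\eta^*)\ge n^{-\frac\beta{2\beta+d-1}}\ln^{-A}n .$$

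The bound is simultaneous in $S$, so it covers selection within this range by an $l_0$-penalty, by cross-validation or by an oracle. All these methods lose a power of $n$ when $\beta<s(d-1)/d$. Table 1 compares the three rates.

| | Boundary term | Total rate for $d=3,\ s=3,\ \beta=1$ |
|---|---|---|
| Square root of the quadratic risk | $n^{-\frac{\beta}{2\beta+2(d-1)}}$ | $n^{-1/6}$ |
| Training error minimization, at best | $n^{-\frac{\beta}{2\beta+d-1}}$ | $n^{-1/4}$ |
| Minimax, attained by $\widehat\eta$ | $n^{-\frac{\beta}{\beta+d-1}}$ | $n^{-1/3}$ |

*Table 1. Excess risks for piecewise smooth logits, up to log-factors. Each boundary term is added to $n^{-s/(2s+d)}$.*

### 4.3 Multiclass classification

With $K$ classes, code the label $k$ as $Y=e_k$, so that $f^*=(p_1^*,\ldots,p_K^*)$. Compose the networks with the softmax map, and classify by a largest coordinate of the estimator. Let $m(x)$ be the gap between the two largest distinct values of $p_k^*(x)$, or zero if all are equal. Theorem 3 holds in this setting with the same proof, and its constant does not depend on $K$.

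**Corollary 3.** *Let the logits $g_k^*=\ln(p_k^*/p_K^*)$ and the density of $P_X$ be bounded by constants, and let $d$ and $K$ grow at most polynomially with $n$. Suppose that, for $\epsilon=n^{-1/(2+\tau)}$, one DNN approximates every logit within $\epsilon$ in $L_2$. Suppose also that it has $\widetilde O(\epsilon^{-\tau})$ nonzero weights, depth $\widetilde O(1)$ and weights polynomial in $n$. Then, uniformly in $K$,*
$$\mathcal E(\widehat\eta,\eta^*)=\widetilde O\left(n^{-\frac1{2+\tau}}\right).$$

For a given number of nonzero weights, the factor $\sqrt{K-1}$ in Abramovich (2023, Corollary 3) is therefore unnecessary. This is consistent with the known $\sqrt K$ behaviour of linear classifiers, since a dense output layer already has at least $K-1$ weights.

## 5 Concluding remarks and further challenges

### 5.1 Computation and surrogate losses

The criterion (4) is a min-max problem over exponentially many chains, and we do not propose it as an algorithm. Theorem 5 concerns only the $0/1$-loss. We do not know whether a penalized logistic loss minimizer can attain (8).

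### 5.2 Restricted eigenvalue conditions

The bounds of Abramovich (2023) assume a generalized restricted eigenvalue condition. As stated there, its constant vanishes whenever the network has a hidden layer: compare the zero network with one whose only nonzero weight is in the first layer. We use neither this condition nor those bounds. By (5), the rates themselves remain attainable.

### 5.3 Logarithmic factors

The log-free upper bounds in Theorems 2 and 4 use candidates built from nets of Hölder balls. The DNN family does not depend on the class, but our bounds for it carry log-factors. We have not determined whether these can be removed, nor closed the gap of $\ln n$ in the exceptional case of Theorem 4.

## Appendix

The constants $c,C>0$ may change from line to line.

### The DNN family

Delete the hidden nodes that have no nonzero incoming weight. At most $S$ nodes remain in each hidden layer, so there are at most $(L+1)(S+d+K+1)^2$ positions for the weights. The outputs of the $l$-th hidden layer are bounded by $(SB)^l$.

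Round the weights towards zero on a grid of step $\gamma$. By induction over the layers, this changes $g_\Theta$ by at most $(L+1)S(SB)^L\gamma$. Hence there is a $1/n$-net of log-cardinality at most $CSL\ln(2ndKSLB)$. For large $\bar C$, the nets contribute at most $\sum_{L,S,B}(2SLB)^{C-\bar C}\le1/2$ to the sum in (2).

### Proof of Theorem 1

Fix $J$. Since $nh_j^2\ge1$ and $\Delta(0)=1$, there are candidates $f_j^\circ$ with
$$P_X(|f_j^\circ-f^*|>h_j)+\frac{\Delta(f_j^\circ)}{nh_j^2}\le2v_n(h_j).$$
They satisfy $\Delta(f_j^\circ)\le2n$, so they form a nonrandom chain $\mathbf f^\circ$. Put $b=\sum_jh_jI\{|f_j^\circ-f^*|>h_j\}$. By monotonicity of $v_n$,
$$V:=\int b\,dP_X+\Gamma(\mathbf f^\circ)\le2\sum_{j=1}^Jh_jv_n(h_j)\le4\int_{h_J/2}^1v_n(h)\,dh .$$
Let $\mathbf f$ be any chain. Define $A_j$ and $u$ for the pair $(\mathbf f,\mathbf f^\circ)$, and put $D=\sum_jh_jI_{A_j}$. We write $F^\circ$ and $a^\circ$ for the functions $F$ and $a$ of the chain $\mathbf f^\circ$.

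*Step 1: pointwise inequalities.* We claim that
$$|F-F^\circ|\le24h_J+48(a+a^\circ+D), \tag{9}$$
$$\tfrac12\langle F-F^\circ,u\rangle\ge3D-30(a+a^\circ). \tag{10}$$
Fix $x$. Let $\nu\in\{0,\ldots,J\}$ be the largest index such that no level $j\le\nu$ contributes to $a+a^\circ+D$ at $x$. Then $F_\nu=f_\nu$ and $F_\nu^\circ=f_\nu^\circ$. Every chain satisfies $|F-F_j|\le3h_j$, so $|F-F^\circ|\le24h_\nu$. If $\nu<J$, then $h_\nu=2h_{\nu+1}\le2(a+a^\circ+D)$. This proves (9).

If $\nu=J$, both sides of (10) vanish. Otherwise $D\le h_\nu$, and there are two cases.

- Level $\nu+1$ contributes to $a+a^\circ$. Then the left side of (10) is at least $-12h_\nu$, and the right side is at most $3h_\nu-15h_\nu$.
- It does not. Then $\nu+1$ is the smallest $j$ with $x\in A_j$, and neither chain is truncated up to that level. Hence $\langle F-F^\circ,u\rangle\ge(18-6)h_{\nu+1}\ge6D$.

This proves (10).

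Next, $|f_0^\circ-f^*|\le h_0$ and $h_{j-1}+h_j=3h_j$. So if level $j$ contributes to $a^\circ$, then level $j$ or $j-1$ contributes to $b$, and hence $a^\circ\le2b$. If $b=0$, then $F^\circ=f_J^\circ$. If $i$ is the first level contributing to $b$, then $F^\circ_{i-1}=f^\circ_{i-1}$ and $|F^\circ-f^*|\le4h_{i-1}\le8b$. In both cases,
$$|F^\circ-f^*|\le h_J+8b. \tag{11}$$
Since $u\ne0$ implies $D\ge h_J$, (10) and (11) give
$$\left\langle\tfrac12(F+F^\circ)-f^*,u\right\rangle\ge2D-30a-68b. \tag{12}$$

*Step 2: chaining over the levels.* Define $u_j$ in the same way as $u$, but using only the levels $j,\ldots,J$, and put $u_{J+1}=0$. Then $u=\sum_jw_j$ with $w_j=u_j-u_{j+1}$. The increment $w_j$ vanishes outside $A_j$ and depends on $\mathbf f$ only through $(f_j,\ldots,f_J)$.

The functions $u_j$ take values in $\{0,\pm e_1,\ldots,\pm e_K\}$. By Assumption 1 and the Cauchy–Schwarz inequality,
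$$\mathbb E\left(e^{\theta\langle\xi,w_j(X)\rangle}\,\middle|\,X\right)\le\exp\left(2\theta^2I_{A_j}(X)\right).$$
Take $\theta=h_j/2$. By (2), the sum
$$\sum_{f_j,\ldots,f_J}\exp\Big(\frac{nh_j}2\big[P_n\langle\xi,w_j\rangle-h_jP_n(A_j)\big]-\sum_{i\ge j}\Delta(f_i)\Big)$$
has expectation at most one. Let $Z_j$ be the positive part of its logarithm, so that $\mathbb EZ_j\le1$. For all chains,
$$P_n\langle\xi,w_j\rangle\le h_jP_n(A_j)+\frac2{nh_j}\Big(\sum_{i\ge j}\Delta(f_i)+Z_j\Big).$$
Sum over $j$ and use $\sum_{j\le i}h_j^{-1}\le2h_i^{-1}$. This gives
$$P_n\langle\xi,u\rangle\le P_nD+4\Gamma(\mathbf f)+\sum_j\frac{2Z_j}{nh_j}.$$
Together with (12), it follows that, for all chains simultaneously,
$$T(\mathbf f,\mathbf f^\circ)\ge P_nD-30\operatorname{pen}(\mathbf f)-Z,\qquad Z:=68P_nb+\sum_j\frac{2Z_j}{nh_j}. \tag{13}$$
Since $\Delta\ge1$, we have $\mathbb EZ\le68V$.

*Step 3: the minimizer.* By antisymmetry and (13), the criterion (4) at $\mathbf f^\circ$ is at most $Z+31\operatorname{pen}(\mathbf f^\circ)$. From now on let $a$ and $D$ refer to $\mathbf f=\widehat{\mathbf f}$. Taking $\mathbf f'=\mathbf f^\circ$ in (4) shows that the criterion at $\widehat{\mathbf f}$ is at least
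$$P_nD+\operatorname{pen}(\widehat{\mathbf f})-Z-31\operatorname{pen}(\mathbf f^\circ).$$
Since $\mathbb E\operatorname{pen}(\mathbf f^\circ)\le2V$, we conclude that
$$\mathbb E\{P_n(a+D)+\Gamma(\widehat{\mathbf f})\}\le CV. \tag{14}$$

*Step 4: passage to $P_X$.* For a fixed set $U$,
$$\mathbb E\exp\{n(P_X(U)/2-P_n(U))\}\le1,$$
because $1-e^{-1}\ge1/2$. Apply this to the sets $U=\{|f-f'|>\ell h_j\}$ with $f,f'\in\mathcal F$ and $\ell\in\{3,18\}$, and sum with weights $e^{-\Delta(f)-\Delta(f')}$ as in Step 2. We obtain variables $Z_j'\ge0$ with $\mathbb EZ_j'\le2$ such that, for all these sets,
$$P_X(U)\le2P_n(U)+\frac2n\left(\Delta(f)+\Delta(f')+Z_j'\right).$$
Use this for the sets that define $a$ and $D$, multiply by $h_j$ and sum. By (14), $\mathbb E\int(a+D)\,dP_X\le CV$. Finally, (9) and (11) give
$$|\widehat f^{(J)}-f^*|\le25h_J+48(a+D)+104b,$$
which proves the first bound in (a).

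Since $nh_{J_n}^2<4$, we have $v_n\ge1/4$ on $(0,h_{J_n}]$. Therefore
$$h_{J_n}\le8\int_{h_{J_n}/2}^1v_n(h)\,dh, \tag{15}$$
and the second bound in (a) follows.

*Step 5: proof of (b).* Put $E_0=0$ and $E_J=\max_{i\le J}(|\widehat f^{(i)}-f^*|-25h_i)_+$. We show by induction that $|G_J-f^*|\le25h_J+E_J$. This is clear for $J=0$.

In each coordinate, the interval $[f^*\pm(25h_J+E_J)]$ contains $\widehat f^{(J)}$. By the induction hypothesis it meets the interval $[G_{J-1}\pm25h_J]$. It therefore contains the projection of $\widehat f^{(J)}$ onto the latter interval, which is $G_J$.

As $|G_{J_n}-G_J|\le25h_J$, we get $|\widehat f-f^*|\le50h_J+E_J$. By (a),
$$\mathbb EE_J(X)\le CJ\int_{h_J/2}^1v_n(h)\,dh.$$
For $h_{J_n}/2\le t\le1/4$, choose $J$ with $t\le h_J/2<2t$. For smaller $t$, use $J=J_n$ and (15). For $t>1/4$ the left side of (b) is zero. This proves the first bound in (b).

The case $q=1$ of the second bound is $t=0$. For $q>1$, use $z^q=q(q-1)\int_0^\infty y^{q-2}(z-y)_+dy$ and Fubini's theorem. ∎

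### Proof of Theorem 3

Let $\widetilde f$ be any estimator, and let $e(x)$ be the conditional excess risk of its plug-in classifier at $x$. In both the binary and the multiclass case, $e\le2|\widetilde f-f^*|$, and $e>0$ implies $0<m\le e$. Considering the cases $e\le4y$ and $e>4y$ separately, we obtain for every $y\ge0$
$$e\le4y\,I\{0<m\le4y\}+4(|\widetilde f-f^*|-y)_+ .$$
Apply Theorem 1 with $y=0$, $y=200t$ and $y=25h_J$. ∎

### Proofs of Corollaries 1–3

For $h\ge n^{-1/2}$, use (3) and Assumption 2 with $\epsilon=h/2$ and $\delta=\frac12(nh^2)^{-1/(1+\rho)}$. This gives
$$v_n(h)\le\Lambda\left\{(nh^{2+\tau})^{-1}+(nh^2)^{-\frac1{1+\rho}}\right\},\qquad\Lambda=\widetilde O(1). \tag{16}$$
If $n^{-1/2}\le t\le1$, $1\le q\le2$ and $q(1+\rho)\ne2$, then
$$\int_t^1h^{q-1}v_n(h)\,dh\le C\Lambda\left\{t^q(nt^{2+\tau})^{-1}+t^q(nt^2)^{-\frac1{1+\rho}}+n^{-\frac1{1+\rho}}\right\}. \tag{17}$$
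If $q(1+\rho)=2$, the last two terms are replaced by $n^{-q/2}\ln n$.

For Corollary 1, take $t=n^{-1/(2+\tau)}$ and use $v_n\le1$ on $(0,t)$. Since $\tau>0$, we have $n^{-q/2}\ln n\le Ct^q$.

For Corollary 2, take $q=1$ and $t=n^{-1/(2+\alpha+\max(\tau,\alpha\rho))}$. The first two terms in (17) are then at most $t^{1+\alpha}$, and Theorem 3 applies. For $\rho=1$, the term $n^{-1/2}\ln n$ is $O(t^{1+\alpha})$ unless $\alpha\ge\tau$.

For Corollary 3, let $|g_k^*|\le B_0$, and truncate the outputs of the approximating network at $B_0$. At most $S$ outputs are not identically zero, so this costs $O(S)$ weights. On $[-B_0,B_0]^K$ the softmax map satisfies $|\partial p_k/\partial g_l|\le p_l\le e^{2B_0}/K$. The resulting probability vector $p_\Theta$ thus satisfies
$$|p_\Theta-f^*|\le\frac{e^{2B_0}}K\sum_l|g_{\Theta l}-g_l^*|.$$
Its $L_1(P_X)$-error is $O(\epsilon)$. It remains to use (5) and Theorem 3 with $t=0$. ∎

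### Proofs of Theorems 2 and 4

*Approximation by DNNs.* By Schmidt-Hieber (2020, Theorem 5), a function of $d$ variables in $\mathcal C^s(H)$ is uniformly within $\epsilon\le1/2$ of a DNN with depth $O(\ln\frac1\epsilon)$ and $O(\epsilon^{-d/s}\ln\frac1\epsilon)$ nonzero weights bounded by one. Take such approximations $\widetilde g_\omega$ of accuracy $\epsilon$ and $\widetilde\phi_l$ of accuracy $\delta$. Put
$$\chi_l=\min\{1,(x_{i_l}-\widetilde\phi_l)_+/\delta\},\qquad \lambda_\omega=(H+1)\sum_l|\chi_l-\omega_l|,$$
$$g_\Theta=\sum_\omega\left\{(\widetilde g_\omega-\lambda_\omega)_+-(-\widetilde g_\omega-\lambda_\omega)_+\right\}.$$
The strips $|x_{i_l}-\phi_l|\le2\delta$ have total probability at most $4N\mu\delta$. Outside them $\chi_l=\omega_l(x)$, so $g_\Theta=\widetilde g_{\omega(x)}$. After rescaling $\delta$, this is Assumption 2 with the exponents (6). The statements about DNNs now follow from Corollaries 1 and 2.

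*Upper bounds without log-factors.* The two Hölder balls have uniform $\epsilon$- and $\delta$-nets of log-cardinalities $O(\epsilon^{-\tau})$ and $O(\delta^{-\rho})$ (Kolmogorov and Tikhomirov, 1961). For dyadic $\epsilon$ and $\delta$, take as candidates the piecewise functions assembled from these nets, composed with the logistic function in classification. Give them the complexities $C(\epsilon^{-\tau}+\delta^{-\rho})$ and add the candidate $0$.

For large $C$ this family satisfies (2), and (16) holds with a constant $\Lambda$. Choose $J$ with $h_J/2\ge t$ and $h_J\asymp t$, where $t$ is as in the preceding proof. For classification, (17) and the last statement of Theorem 3 give the required bound.

For regression, take $t=n^{-1/(2+\tau)}$ and the estimator $\widehat f^{(J)}$, which is bounded by $3$. For $0\le z\le4$ and $1\le q\le2$,
$$z^q\le Ch_J^q+C(z-25h_J)_+ .$$
If $q=1$, or if $n^{-1/(1+\rho)}\ge t$, this inequality, Theorem 1(a) and (17) with $q=1$ already give the required bound. For general $q>1$ we use $\widehat f$ and sharpen Step 5. Bounding the maximum in $E_J$ by a sum, and using the bound on $V$, gives
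$$\mathbb EE_J(X)\le C\sum_{j\le J}(J-j+1)h_jv_n(h_j).$$
Splitting the integral for $z^q$ over dyadic intervals, we obtain
$$\mathbb E\|\widehat f-f^*\|_{L_q(P_X)}^q\le C_q\Big\{h_{J_n}^q+\sum_{J\le J_n}h_J^{q-1}\,\mathbb EE_J(X)\Big\}\le C_q\int_0^1h^{q-1}v_n(h)\,dh,$$
since $\sum_{J\ge j}(J-j+1)h_J^{q-1}\le C_qh_j^{q-1}$. Now (17) completes the upper bound in Theorem 2.

*Lower bounds.* Let $Q=\{x_1\le1/3\}$ and $Q'=\{x_1\ge1/2\}$. Fix $g_0\in\mathcal C^s(H/2)$ that vanishes on $Q$ and equals a constant $c_0\in(0,1]$ on $Q'$.

We use disjoint boxes $U_1,\ldots,U_M\subset Q$ of equal volume. The design puts mass $w\le\operatorname{vol}(U_k)$ uniformly on each box and the remaining mass uniformly on $Q'$. Its density is at most $2$. For some $h\le c_0/2$, we construct functions $g_z\in\mathcal F^{PS}_{s,\beta}$, $z\in\{\pm1\}^M$, with two properties:

- $g_z=z_kh$ on $U_k$;
- on $Q'$, the function $g_z$ does not depend on $z$ and is at least $c_0/2$.

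Suppose that $nwh^2\le1$. In both the Gaussian and the logistic model, the Kullback–Leibler divergence between samples whose indices differ in one coordinate is at most $2$. Under the uniform prior on $z$, every test of $z_k$ then errs with probability at least $e^{-2}/4$ (Tsybakov, 2009, Lemma 2.6). Apply this to the decision made at each point of $U_k$, and integrate. We obtain the lower bounds $cMwh^q$ in regression and $cMwh$ in classification.

The margin is at least $h/3$ on the boxes and at least $c_0/6$ on $Q'$. Hence (7) holds if $Mw\le h^\alpha$ and $C_0\ge(6/c_0)^\alpha$. In regression we take $\alpha=0$.

For a cube of side $\delta$, let $\psi_k$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported in the cube and equals one on the concentric cube of side $\delta/2$.

*Case 1: smooth bumps.* Place $M\asymp\delta^{-d}$ cubes in $Q$, and let $U_k$ be the inner cubes. Put
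$$g_z=g_0+h\sum_kz_k\psi_k,\qquad h=c\delta^s,\qquad w=h^\alpha(\delta/2)^d,\qquad\delta=n^{-\frac1{(2+\alpha)s+d}}.$$
All the requirements hold for small $c$, and $Mw\asymp h^\alpha$. This gives the terms $n^{-q/(2+\tau)}$ and $n^{-(1+\alpha)/(2+\alpha+\tau)}$.

*Case 2: boundary bumps.* Place $M\asymp\delta^{-(d-1)}$ cubes in $\{x_{-d}:x_1\le1/3\}$, and let
$$\phi_z=\tfrac12+c\delta^\beta\sum_{k:z_k=1}\psi_k .$$
Put $g_z=g_0+h$ where $x_d<\phi_z(x_{-d})$, and $g_z=g_0-h$ elsewhere. Let $U_k$ be the product of the $k$-th inner cube with $[\frac12,\frac12+c\delta^\beta)$, and let $w=\operatorname{vol}(U_k)$. Then $w\le\delta^{\beta+d-1}$ and $c'\delta^\beta\le Mw\le\delta^\beta$.

The choice $h=c_0/2$, $\delta=n^{-1/(\beta+d-1)}$ gives the term $n^{-1/(1+\rho)}$. For $\alpha>0$, the choice $h=n^{-1/(2+\alpha+\alpha\rho)}$, $\delta^\beta=h^\alpha$ gives $n^{-(1+\alpha)/(2+\alpha+\alpha\rho)}$. For $\alpha=0$ this last term is dominated by that of Case 1. ∎

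*Remark (the other conjectured rates).* For analytic logits, the two constants $\pm n^{-1/2}$ give the lower bound $cn^{-1/2}$.

For compositions, let the components of layer $l$ have smoothness $s_l$ and depend on $t_l$ variables. Put $s_l^*=s_l\prod_{i>l}\min(s_i,1)$. As in Schmidt-Hieber (2020), assume that $t_l$ does not exceed the dimension of any earlier layer and that the Hölder radius is large enough. Use coordinate projections before layer $l$, the function $c\delta^{s_l}\sum_kz_k\psi_k$ of $t_l$ variables in layer $l$, and the maps $y\mapsto\operatorname{sign}(y)|y|^{\min(s_i,1)}$ after it.

With the uniform design, the argument above applies with $h\asymp\delta^{s_l^*}$ and $n\delta^{t_l}h^2\asymp1$. It gives the lower bound $cn^{-s_l^*/(2s_l^*+t_l)}$ for each $l$.

### Proof of Theorem 5

Let $\rho=(d-1)/\beta$, $h=n^{-1/(2+\rho)}$ and $\epsilon=h\ln^{-A}n$. Keep $Q,Q'$ and $g_0$ from the preceding proof, and let $P_X$ be uniform on $Q\cup Q'$.

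For a boundary $\phi$ to be chosen, put $g^*=h+g_0$ where $x_d<\phi(x_{-d})$, and $g^*=h-g_0$ elsewhere. For large $n$, we have $\eta^*=1$ on $Q$ and $\eta^*=I\{x_d<\phi\}$ on $Q'$, and
$$R(\eta)-R(\eta^*)\ge ch\,P_X(Q\cap\{\eta\ne\eta^*\})+c\,P_X(Q'\cap\{\eta\ne\eta^*\}). \tag{18}$$

ReLU networks with $L$ layers and a fixed pattern of $S$ weights have VC-dimension $O(SL\ln(2S))$ (Bartlett *et al.*, 2019). For $S\le n$ there are $\exp(O(S\ln n))$ patterns. Hence $\mathcal H_S$ has VC-dimension $O(S\ln^3n)$.

*Step 1: small networks miss the boundary.* Use the bumps of Case 2 in $\{x_1\ge1/2\}$, with $\delta^\beta$ a large multiple of $\epsilon$. For any fixed $C_1$, the Varshamov–Gilbert bound gives $\exp(c\epsilon^{-\rho})$ boundaries whose Bayes classifiers are $C_1\epsilon$-separated in $L_1(P_X)$.

Let $S_1=\lfloor\epsilon^{-\rho}\ln^{-5}n\rfloor$. Suppose that for each of these boundaries some member of $\mathcal H_{S_1}$ had excess risk at most $\epsilon$. By (18), for large $C_1$ these members would be $\epsilon$-separated. But an $\epsilon$-separated subset of a class of VC-dimension $V$ has log-cardinality $O(V\ln(1/\epsilon))$ (Haussler, 1995). Here this is $O(S_1\ln^4n)=o(\epsilon^{-\rho})$, a contradiction.

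We can therefore fix $\phi$ such that every member of $\mathcal H_{S_1}$ has excess risk above $\epsilon$. It remains to treat $S_1<S\le n\ln^{-A}n$.

*Step 2: larger networks fit the noise.* Choose a DNN $\widetilde\phi$ uniformly within $h$ of $\phi$, with depth $O(\ln n)$ and $O(h^{-\rho}\ln n)$ nonzero weights. Since $A\rho\ge7$ and $h^{-\rho}=nh^2$,
$$h^{-\rho}\ln n=o(S_1),\qquad h=o\big(\sqrt{S_1/n}\big). \tag{19}$$
With probability tending to one, $I\{\widetilde\phi\ge x_d\}$ differs from $\eta^*$ at $O(nh)$ sample points of $Q'$, and $Q$ contains at least $n/3$ sample points. Condition on such a design.

Let $M$ be the largest power of two not exceeding $S/C_2$, where $C_2$ is a large constant. Order the points of $Q$ by $x_1$, and form $M$ consecutive blocks of $k=\lfloor n/(3M)\rfloor$ points. Predict zero on the blocks where zeros are in the majority, and one at the other points of $Q$.

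These predictions are realized by $\widetilde\phi(x_{-d})-x_d+\zeta(x_1)$. Here $\zeta$ is piecewise linear with $O(M)$ knots, vanishes for $x_1\ge1/2$, and equals $\pm(H+3)$ at the sample points of $Q$. By (19), the classifier belongs to $\mathcal H_S$ if $C_2$ is large.

Relative to $\eta^*$, a block saves $(N_0-N_1)_+$ errors, where $N_y$ counts its labels equal to $y$. The labels in $Q$ are independent Bernoulli variables with parameter $1/2+O(h)$. The savings are thus independent, with means at least $c\sqrt k-kh$ and variances at most $k$.

By Chebyshev's inequality and (19), the total saving is at least $c\sqrt{Mn}$, except with probability $C/M$. These probabilities sum to $O(1/S_1)$ over the powers of two involved. Writing $R_n$ for the training error, we conclude that, with probability tending to one and for all $S$ in the range,
$$R_n(\eta^*)-\min_{\eta\in\mathcal H_S}R_n(\eta)\ge c\sqrt{S/n}. \tag{20}$$

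*Step 3: accurate classifiers cannot save as much.* We use the relative deviation inequality for VC classes (Boucheron *et al.*, 2005, Theorem 5.1). For a class of sets of VC-dimension $V\ge1$, with probability at least $1-n^{-2}$, all its members $U$ satisfy
$$|P_n(U)-P(U)|\le C\sqrt{P(U)V\ln n/n}+CV\ln n/n.$$
Apply it to the sets $\{\eta\ne\eta^*=Y\}$ and $\{\eta=Y\ne\eta^*\}$, and use $R(\eta)\ge R(\eta^*)$. With probability at least $1-2/n$, for all $S\le n$ and $\eta\in\mathcal H_S$,
$$R_n(\eta^*)-R_n(\eta)\le C\sqrt{P_X(\eta\ne\eta^*)\frac{S\ln^4n}n}+C\frac{S\ln^4n}n .$$
If $\eta$ has excess risk at most $\epsilon$, then $P_X(\eta\ne\eta^*)\le C\ln^{-A}n$ by (18). Since $A\ge9$, the right side is then $o(\sqrt{S/n})$, uniformly in $S\le n\ln^{-A}n$. By (20), such an $\eta$ does not minimize the training error. ∎

## References

Abramovich, F. (2023). Statistical learning by sparse deep neural networks. arXiv preprint.

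Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180, 799–846.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 425–517.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

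Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.* 23.

Kim, Y., Ohn, I. and Kim, D. (2021). Fast convergence rates of deep neural networks for classification. *Neural Networks* 138, 179–197.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* 17, 277–364.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27, 1808–1829.

Meyer, J. T. (2022). Optimal convergence rates of deep neural networks in a classification setting. arXiv:2207.12180.

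Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. *Neural Comput.* 34, 476–517.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 1875–1897.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory* 52, 1335–1353.

Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: adaptation to the margin in classification and in edge estimation. *Ann. Statist.* 33, 1203–1224.

Yang, Y. (1999). Minimax nonparametric classification. Part I: rates of convergence. *IEEE Trans. Inform. Theory* 45, 2271–2284.

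Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.
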